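# Best Breakdown Point, up to Logarithms, of Weighted LAD Estimators of the Two Dimensional Sinusoidal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weight function can protect a fit of the two dimensional (2-D) sinusoidal model from outliers whose location is known. We ask how much protection it can give when the location is unknown. We study the joint weighted least absolute deviation estimators (WLADEs) of $p$ sinusoids, with no bound on the amplitudes and no separation of the frequencies, on an image whose sides are at least a constant times $p^2$. Among all weight functions with values in $[\gamma,1]$, the largest breakdown point is shown to be $\ell^2/p^4$, up to constants and a power of $\log 2p$, where $\ell=\min\{p,1+\log(1/\gamma)\}$. An explicit taper attains this order. In particular, no fixed weight function improves on $p^{-2}$ by more than logarithmic factors, whereas trimming attains the order $p^{-1}$. One rectangular block of outliers is enough for the upper bound. We also determine, to the same accuracy, the smallest worst-case leverage of the weighted least squares estimators (WLSEs).

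**Key Words and Phrases:** Two-dimensional sinusoidal model; weight function; least absolute deviation estimators; breakdown point; leverage; lacunary series.

**AMS Subject Classifications:** 62F35, 62J02, 41A17.

## 1 Introduction

The subject of this paper is the multicomponent 2-D sinusoidal model

$$y(m,n)=\sum_{k=1}^{p}\{A_k^0\cos(m\mu_k^0+n\lambda_k^0)+B_k^0\sin(m\mu_k^0+n\lambda_k^0)\}+X(m,n),\tag{1}$$

for $m=1,\ldots,M$ and $n=1,\ldots,N$. Here $X(m,n)$ is the noise, and the sum, denoted by $f^0(m,n)$, is the signal. Some of the observations are replaced by outliers, and the problem is to recover the signal.

Kundu and Grover [10] proposed to fit (1) by weighted least squares, using a weight function which lies between a constant $\gamma>0$ and $1$ and is small where the outliers are expected. They compared it with the least absolute deviation (LAD) fit, and suggested that the weights must depend on the data when the outlier region is unknown. Asymptotic properties of LAD estimators of sinusoids are given by Roy et al. [13] and Naik and Kundu [12]. Randomly located outliers are treated by Fernandez-Granda et al. [5] and Chen and De [2]. For linear models, the breakdown point of LAD estimators is characterized in He et al. [7] and Mizera and Müller [11], and Giloni et al. [6] showed that suitable weights can raise it considerably.

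This suggests a question which we have not found in the literature. If the outliers may lie anywhere in the image, how many of them can the best weight function withstand, and how does the answer depend on $\gamma$? The linear theory does not settle it, because one weight function has to serve all the frequencies at once.

The closest analytic results are one dimensional. They are the endpoint inequality of Kós [9], the leverage bounds of Erdélyi et al. [4] for Gaussian and Laplace weights, and the extrapolation bound of Zhang [17]. The first of these, applied along rows and columns, already leads to the order $p^{-4}$ for constant weights. Our concern is what can be gained beyond that order.

Put

$$\ell=\min\{p,\ 1+\log(1/\gamma)\},\tag{2}$$

with $\ell=p$ when $\gamma=0$. For unrestricted amplitudes, unseparated frequencies and $M,N\ge C_0p^2$, we prove the following. (a) An explicit taper with values in $[\gamma,1]$ gives the WLADEs a breakdown point of order at least $\ell^2/p^4$. (b) Every weight function with values in $[\gamma,1]$ is defeated by one block of outliers whose relative area is of order at most $(\log 2p)^{74}\ell^2/p^4$. (c) The smallest worst-case leverage of the WLSEs is $p^4/(\ell^2MN)$, up to logarithmic factors. Statement (b) is the main result.

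Section 2 defines the estimators and their breakdown points, and Section 3 states the main theorems. Section 4 deals with the WLSEs, Section 5 with trimming, and Section 6 concludes. The longer proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

## 2 Weighted Estimators and Their Breakdown Points

Let $G=\{1,\ldots,M\}\times\{1,\ldots,N\}$. The pixel $(m,n)$ has weight $w(m/M,n/N)$. For an array $f$ and a set $E\subset G$, write

$$\|f\|_{w,E}=\sum_E w|f|,\qquad \|f\|_w=\|f\|_{w,G},\qquad E^c=G\setminus E.$$

**Assumption 1:** The fit is chosen from the class $\mathcal F_p$ of all signals of the form in (1), with arbitrary real $A_k,B_k$ and arbitrary $(\mu_k,\lambda_k)\in(0,\pi)^2$.

**Assumption 2:** For a given $\gamma\in[0,1]$, we have $\gamma\le w\le1$, and $w$ does not vanish at every pixel. The function $w$ may depend on $p,M,N$, but it is fixed before the outliers are placed.

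**Assumption 3:** $M,N\ge C_0p^2$, where $C_0$ is the absolute constant fixed in Appendix A.

Unlike [10], we do not bound the amplitudes, since such a bound excludes breakdown by definition.

One outlier makes the WLSEs unbounded, whatever the weight function. Indeed, give a pixel of positive weight a large value $T$, and take $f\in\mathcal F_p$ positive at that pixel. For small fixed $a>0$, the fit $aTf$ improves on every bounded fit by an amount of order $T^2$. We therefore combine the weights with absolute deviations.

The minimum over $\mathcal F_p$ need not be attained. We fix a tolerance $\kappa>0$, and call $\widehat f\in\mathcal F_p$ a WLADE if

$$\|y-\widehat f\|_w\le\inf_{f\in\mathcal F_p}\|y-f\|_w+\kappa.$$

A set $E$ *breaks* the estimator if $\|\widehat f\|_w$ is unbounded as the observations in $E$ vary. The breakdown point $\varepsilon^*(w)$ is the smallest value of $|E|/(MN)$ over such sets. This is the replacement breakdown point of Donoho and Huber [3], applied to the fitted values as in Stromberg and Ruppert [16]. All our bounds hold for every uncontaminated array and every $\kappa$.

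The following lemma is the usual criterion for LAD regression; compare [7, 11].

**Lemma 1:** (a) If some $f\in\mathcal F_p$ has $\|f\|_{w,E}>\|f\|_{w,E^c}$, then $E$ breaks the estimator.

(b) Suppose that $\|f-f^0\|_{w,E}\le\frac14\|f-f^0\|_w$ for all $f\in\mathcal F_p$, and that $y=f^0+X$ outside $E$. Then every WLADE satisfies

$$\|\widehat f-f^0\|_w\le4\|X\|_w+2\kappa.\tag{3}$$

**Proof:** (a) Replace $y$ by $Tf$ on $E$. Comparing $\widehat f$ with $Tf$ gives

$$T\|f\|_{w,E}-\|\widehat f\|_w\le\|y\|_{w,E^c}+T\|f\|_{w,E^c}+\kappa.$$

Hence every WLADE diverges as $T\to\infty$.

(b) Put $g=\widehat f-f^0$. On $E$ we have $|y-\widehat f|\ge|y-f^0|-|g|$, and outside $E$ we have $|y-\widehat f|\ge|g|-|X|$. Comparing $\widehat f$ with $f^0$ gives $\|g\|_{w,E^c}-\|g\|_{w,E}\le2\|X\|_w+\kappa$. The left side is at least $\|g\|_w/2$. ∎

## 3 The Best Weight Function

With $\ell$ as in (2), let $a=(\ell-1)/4$ and $\tau=\ell^2/(C_0p^2)$. Define

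$$q(s)=a\{e^{-s/\tau}+e^{-(1-s)/\tau}\},\qquad W(s,t)=e^{-q(s)-q(t)},\qquad w_0=\sqrt W.\tag{4}$$

Since $W\ge e^{1-\ell}\ge\gamma$, both $W$ and $w_0$ satisfy Assumption 2. They reduce the weight near the border of the image.

**Theorem 1:** Under Assumptions 1 and 3, there is an absolute constant $C_1$ such that every difference $g$ of two members of $\mathcal F_p$ satisfies

$$\max_G W|g|^2\le\frac{C_1p^4}{\ell^2MN}\sum_G W|g|^2.\tag{5}$$

If at most $\ell^2MN/(4C_1p^4)$ observations in (1) are replaced by arbitrary values, then (3) holds with $w=w_0$.

**Proof:** The proof is given in Appendix A. ∎

In particular, in the absence of noise $f^0$ is the only exact minimizer. The next theorem shows that no weight function is much better than $w_0$. It requires no continuity, symmetry or product form.

**Theorem 2:** Under Assumptions 1, 2 and 3, there are a rectangle $E$ of at most $\delta M\times\delta N$ adjacent pixels, where

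$$\delta=C(\log2p)^{37}\,\frac{\ell}{p^2},$$

and a signal $f\in\mathcal F_p$ such that $\|f\|_{w,E}>\|f\|_{w,E^c}$. Consequently $E$ breaks the WLADEs.

**Proof:** The proof is given in Appendix B. ∎

Any uncontaminated array can be written as in (1) with $f^0=0$. The two theorems therefore give the answer to our question.

**Corollary 1:** Under Assumptions 1 and 3, with the supremum taken over all $w$ satisfying Assumption 2,

$$c\,\frac{\ell^2}{p^4}\ \le\ \sup_w\varepsilon^*(w)\ \le\ C(\log2p)^{74}\,\frac{\ell^2}{p^4}.$$

Thus a fixed $\gamma$, or even a $\gamma$ which is a negative power of $p$, gains at most logarithmic factors over $p^{-4}$. Up to such factors, the gain is $\log^2(e/\gamma)$ until $\gamma$ reaches about $e^{-p}$. It stops there, at $p^{-2}$, even if pixels may be discarded altogether.

The corollary also holds for the weighted M-estimators with a loss $\varrho$ such that $\sup_u|\varrho(u)-|u||<\infty$, because they are WLADEs with a larger $\kappa$. Huber's loss with a fixed scale, suitably normalized, is an example.

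The idea behind Theorem 2 is as follows. Multiplication by a suitable real exponential concentrates any weight function on a small spot. A narrow peak within this spot is a sum of many plane waves. So we have to imitate many exponentials with *complex* frequencies by using few *real* frequencies. Imitating them one at a time is too costly, but those which lie on one holomorphic curve can be imitated together. We construct a few such curves whose boundaries nearly fill the required square of complex frequencies.

## 4 Leverage of the Weighted Least Squares Estimators

For given frequencies, the weighted least squares fit is linear in the data. The diagonal entries of its hat matrix measure the effect of each observation on its own fitted value. Their supremum over pixels and frequencies is

$$H(w)=\sup\left\{\frac{\max_Gwf^2}{\sum_Gwf^2}:\ f\in\mathcal F_p,\ \|f\|_w>0\right\}.$$

The average diagonal entry is at most $2p/(MN)$. The next result shows that, for large $p$, no weight function brings the worst entry close to this average.

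**Theorem 3:** Under Assumptions 1 and 3, with the infimum taken over all $w$ satisfying Assumption 2,

$$\frac{c\,p^4}{(\log2p)^{74}\,\ell^2MN}\le\inf_wH(w)\le\frac{C_1p^4}{\ell^2MN}.$$

**Proof:** The upper bound is (5). For the lower bound, apply Theorem 2 to $\sqrt w$, which also satisfies Assumption 2. If $b=\max_G\sqrt w|f|$, then

$$\sum_Gwf^2\le b\sum_G\sqrt w|f|\le2b\sum_E\sqrt w|f|\le2|E|b^2.$$

Hence $H(w)\ge1/(2|E|)$. ∎

## 5 Comparison with Trimming

The model itself permits a much higher breakdown point. Following the trimming idea of Rousseeuw [14], consider the estimator which minimizes, within $\kappa$, the sum of the $MN-r$ smallest absolute residuals. We record an elementary bound for comparison.

**Proposition 1:** Let Assumption 1 hold, let $M,N\ge2p$, and let $r<(M-2p+1)(N-2p+1)/(4p)$. Then the trimmed fit stays bounded when any $r$ observations are replaced.

**Proof:** Put $k=2p$. Comparison with the zero signal shows that the fit is uniformly bounded outside at most $2r$ pixels. Suppose that a sequence of fits is unbounded. After normalizing and passing to a subsequence, we obtain a limit $f\ne0$ with at most $2r$ nonzero entries.

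Each fit is a sum of $k$ complex exponentials, and two consequences of this pass to the limit. First, the matrix with entries $f(x+u)$, where

$$x\in\{1,\ldots,M-k+1\}\times\{1,\ldots,N-k+1\},\qquad u\in\{0,\ldots,k-1\}^2,$$

has rank at most $k$. Second, in each coordinate $f$ satisfies a recurrence of order $k$ whose characteristic roots have modulus one.

By the second property, $f$ cannot vanish on a $k\times k$ block, so no row of the matrix is zero. Choose at most $k$ columns which span its column space. Every row has a nonzero entry in one of them, and each column has at most $2r$ nonzero entries. Hence $(M-k+1)(N-k+1)\le2rk$, a contradiction. ∎

For large images trimming therefore withstands a fraction close to $1/(4p)$. By Corollary 1, every fixed weight function falls short of this by a factor $p$, up to logarithms. This gives a quantitative form to the suggestion in [10] that the weights should depend on the data.

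## 6 Conclusions

We have determined, up to logarithmic factors, the best breakdown point of the joint WLADEs and the best worst-case leverage of the WLSEs, for every lower bound $\gamma$ on the weights. A taper at the border is nearly optimal for both.

The results describe the dependence on $p$ and $\gamma$. The constants and the power of the logarithm have not been optimized, and they are much too large to give numerical guidance for small $p$. The exact logarithmic factor remains open. The signals used in Theorem 2 have nearly coinciding frequencies, so the theorem does not apply to estimators which enforce a separation, or to sequential procedures.

## Appendix A

The next lemma is a discrete form of known inequalities. For part (a) see Lemma 3.3 of Zhang [17]. Part (b) corresponds to Theorem 1.1 of [17], and for $d=0$ to the inequality of Kós [9]. We include a proof because we need sums in place of integrals.

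**Lemma 2:** Let $g(j)=\sum_{r=1}^kc_rz_r^j$ with $|z_r|=1$. Let $h\ge k$ be an integer and $\rho=e^{-3/h}$. Then

(a) $\displaystyle\sum_{j\ge0}\rho^j|g(j)|^2\le2\sum_{0\le j<kh}|g(j)|^2$;

(b) $\displaystyle|g(0)|^2\le\frac{Ck}{h}\,e^{22\sqrt{dk/h}}\sum_{d\le j<d+kh}|g(j)|^2$ for every integer $0\le d\le kh$.

**Proof:** (a) By Newton's interpolation formula, the absolute values of the coefficients of the remainder of $z^j$ modulo $\prod_r(z-z_r^h)$ sum to at most $\sum_{l<k}\binom jl2^l\le3^j$. Hence the vectors $g_j=(g(jh),\ldots,g(jh+h-1))$ satisfy $|g_j|\le3^j\max_{0\le l<k}|g_l|$. Now use $\sum_{j\ge0}(9e^{-3})^j<2$.

(b) We may take the $z_r$ distinct. Give the span of the sequences $z_r^j$ the norm $\|g\|^2=\sum_{j\ge0}\rho^j|g(j)|^2$. Put $r_0=\sqrt\rho$ and $Zg(j)=r_0g(j+1)$. Then $Z$ is a contraction with eigenvalues $r_0z_r$. Its smallest singular value is at least $|\det Z|$, so

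$$|g(0)|^2=\|g\|^2-\|Zg\|^2\le(1-\rho^k)\|g\|^2\le(3k/h)\|g\|^2.\tag{6}$$

Let $d\ge1$. Let $B$ be the Blaschke product with zeros $r_0z_r$, and let $S$ be the Taylor polynomial of $1/B$ of degree $d-1$. Since $B(Z)=0$, the function $(1-B(z)S(z))/z^d$ evaluated at $Z$ equals $Z^{-d}$. By von Neumann's inequality,

$$\|Z^{-d}\|\le1+\max_{|z|=1}|S(z)|.$$

The Taylor coefficients of $1/B$ are majorized by those of $\{(1-r_0z)/(r_0-z)\}^k$. Evaluating this majorant at $z=r_0/(1+\eta)$, where $\eta>0$, gives

$$\max_{|z|=1}|S(z)|\le\exp\left\{\frac{3d}{2h}+d\eta+\frac{8k(1+\eta)}{h\eta}\right\}.$$

The choice $\eta=\sqrt{k/(dh)}$ yields $\|Z^{-d}\|\le Ce^{11\sqrt{dk/h}}$, which is trivially true for $d=0$ also. Combine this with (6), and apply (a) to $g(d+\cdot)$. ∎

**Proof of Theorem 1:** Fix $C_0=(64\cdot704)^2$. Then $\tau\le1/64$ and $\tau M,\tau N\ge1$. The array $g$ is a sum of $k=4p$ complex exponentials with real frequencies, and so it is defined on $\mathbb Z^2$. Put $h=\lfloor M/(8k)\rfloor\ge k$ and $\rho=e^{-3/h}$.

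We prove (5) at a pixel $(m_0,n_0)$ with $(s_0,t_0)=(m_0/M,n_0/N)$. By reflecting and interchanging the coordinates, we may assume $s_0\le t_0\le1/2$. Each coordinate of a point used below is either strictly inside $(0,1)$ or equal to that of the given pixel, so all these points belong to $G$.

*Case 1: $s_0<\tau$.* Apply Lemma 2(b) in the first coordinate with $d=\lceil3\tau M\rceil$. Then apply it in the second coordinate with $d=0$ and step $\lfloor N/(8k)\rfloor$. In the first application $22\sqrt{dk/h}\le704p\sqrt\tau=\ell/64$. Therefore

$$|g(m_0,n_0)|^2\le\frac{Cp^4e^{\ell/64}}{MN}\sum|g|^2,$$

where the sum is over pixels with $3\tau\le s\le1/2$ and $t_0\le t\le t_0+1/8$. At these pixels,

$$q(s_0)-q(s)\ge a(e^{-1}-2e^{-3})\ge a/4,\qquad q(t)\le\max\{q(t_0),q(5/8)\}\le q(t_0)+a/8.$$

Hence $W(s_0,t_0)\le e^{-a/8}W(s,t)$. Since $e^{\ell/64-a/8}\le C/\ell^2$, we obtain (5).

For the other two cases we find a point of small leverage and translate it to the given pixel. This device is used in one dimension by Avron et al. [1], and the local comparison of a weight with an exponential is used in [4].

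Let $\omega\ge0$ be a summable weight on $\mathbb Z^2$. Let $V$ be the span of the $k$ exponentials, restricted to the support of $\omega$, and let $(F_r)$ be an orthonormal basis of $V$ in $\ell^2(\omega)$. The function $K=\omega\sum_r|F_r|^2$ has total mass $\dim V\le k$. Every translate of $g$ belongs to $V$. Hence, by the Cauchy–Schwarz inequality, for any $(j^*,l^*)$ in the support,

$$|g(m_0,n_0)|^2\le K(j^*,l^*)\sum_{j,l}\frac{\omega(j,l)}{\omega(j^*,l^*)}\,|g(m_0+j-j^*,\,n_0+l-l^*)|^2.\tag{7}$$

For $\sigma>0$, write $m_1=\lfloor\sigma M\rfloor$, $n_1=\lfloor\sigma N\rfloor$ and $\mathcal B=\{0,\ldots,m_1\}\times\{0,\ldots,n_1\}$. This box has at least $\sigma^2MN$ points.

*Case 2: $\tau\le s_0\le1/4$.* Put

$$q_0=q(s_0),\qquad\sigma=\frac{\tau}{2\sqrt{1+q_0}},\qquad b=\frac1\tau-q'(s_0).$$

We have $q''=q/\tau^2$ and $q'(s)=\tau^{-1}q(s)\tanh\{(s-1/2)/\tau\}$. It follows that $(1+q_0)/(2\tau)\le b\le M$, and so $b\sigma^2\ge\tau/8$. Since $q(t_0)\le q_0$, it also follows that, within distance $\sigma$ of $s_0$ or of $t_0$, the function $q$ differs from its tangent at that point by at most $1$.

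For $j\ge0$ and $0\le l\le n_1$, define

$$\omega(j,l)=e^{b\min(j,m_1)/M}\,\rho^{\max(j-m_1,0)}\,e^{-q'(t_0)l/N},$$

and let $\omega=0$ elsewhere. The shift $F(j,l)\mapsto F(j+1,l)$ acts on $V$ with eigenvalues of modulus one. Its squared Hilbert–Schmidt norm is therefore at least $\dim V$. Writing $K(\mathcal B)$ for the mass of $K$ on $\mathcal B$, this says

$$\dim V\le\sum_{j,l}K(j,l)\frac{\omega(j-1,l)}{\omega(j,l)}\le e^{-b/M}K(\mathcal B)+\rho^{-1}\{\dim V-K(\mathcal B)\}.$$

Thus $(1-e^{-b/M})K(\mathcal B)\le(\rho^{-1}-1)k$, and $K(\mathcal B)\le Cp^2/b$. Consequently some $(j^*,l^*)\in\mathcal B$ has

$$K(j^*,l^*)\le\frac{Cp^2}{b\sigma^2MN}\le\frac{Cp^4}{\ell^2MN}.$$

Use this point in (7). For $(j,l)\in\mathcal B$, the tangent estimate shows that $\omega(j,l)/\omega(j^*,l^*)\le CW/W(s_0,t_0)$, with $W$ evaluated at the corresponding pixel. For each $l$, Lemma 2(a) bounds the sum over $j\ge m_1$ by twice the sum over $m_1\le j<m_1+kh$, with $\omega(j,l)$ replaced by $\omega(m_1,l)$. These pixels have $s\le1/2$, where $W$ is nondecreasing in $s$. Hence the same comparison holds for them, and (5) follows.

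*Case 3: $s_0>1/4$.* On $[1/8,7/8]$ we have $q''\le2a\tau^{-2}e^{-1/(8\tau)}\le Ca$. Take $\sigma=1/(8\sqrt{1+a})$. Let $\omega(j,l)=e^{-q'(s_0)j/M-q'(t_0)l/N}$ on $\mathcal B$, and $\omega=0$ elsewhere. Some point of $\mathcal B$ has

$$K\le\frac{k}{\sigma^2MN}\le\frac{Cp^2}{MN}\le\frac{Cp^4}{\ell^2MN}.$$

The ratios in (7) are again at most $CW/W(s_0,t_0)$. This completes the proof of (5).

Finally, $\sum_GW|g|^2\le\max_G(w_0|g|)\,\|g\|_{w_0}$. So (5) gives

$$\max_Gw_0|g|\le\frac{C_1p^4}{\ell^2MN}\|g\|_{w_0},$$

and Lemma 1(b) applies to every set of the stated size. ∎

## Appendix B

In this appendix $L$ is an integer larger than a suitable absolute constant, and $s,t$ are complex variables. The dot product is bilinear, and inequalities between vectors hold coordinatewise.

Salem and Zygmund [15] showed that the boundary values of a lacunary power series can fill an open set. We need a quantitative version in $\mathbb C^2$, in which the imaginary part is prescribed. The second moment argument used for it is classical for the images of Gaussian processes; see Kahane [8].

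**Lemma 3:** For each $\beta\in[1,3]^2$ there are $J\le CL^{13}$ continuous maps $\zeta_1,\ldots,\zeta_J$ from the closed unit disc to $\mathbb C^2$, holomorphic in the interior and with real Taylor coefficients, such that

(i) $|\zeta_j(t)|\le C$ and $|\zeta_j(t)-\zeta_j(t')|\le C|t-t'|^{1/2}$;

(ii) $\operatorname{Im}\zeta_j(t)\ge0$ whenever $\operatorname{Im}t\ge0$;

(iii) for each $\xi\in[-1,1]^2$ there are $j$ and $\theta\in[1,2]$ with $|\zeta_j(e^{i\theta})-\xi-i\beta|\le2\cdot2^{-L/2}$.

**Proof:** Let $\alpha=1/(20L)$. Let $\chi$ be a probability density on $[\alpha/4,\alpha/2]$, obtained by rescaling a fixed smooth compactly supported density. Define

$$h(t)=\int\frac{2t\sin\phi}{1-2t\cos\phi+t^2}\,\chi(\phi)\,d\phi=\sum_{j\ge1}c_jt^j,\qquad c_j=2\int\sin(j\phi)\chi(\phi)\,d\phi.$$

Since $|c_j|\le C(1+\alpha j)^{-3}$, the function $h$ has Lipschitz constant at most $CL^2$ on the closed disc. If $\theta$ is at distance at least $\alpha$ from $\pi\mathbb Z$, then

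$$h(e^{i\theta})=\int\frac{\sin\phi}{\cos\theta-\cos\phi}\,\chi(\phi)\,d\phi$$

is real. For two such angles, subtraction gives

$$|h(e^{i\theta})-h(e^{i\theta'})|\ge c\alpha|\cos\theta-\cos\theta'|.\tag{8}$$

Let $g$ be the holomorphic function with real Taylor coefficients, $g(0)=0$, and

$$\operatorname{Im}g(e^{i\theta})=\min\{1,\sqrt\theta,\sqrt{\pi-\theta}\},\qquad0\le\theta\le\pi.$$

By Privalov's theorem, the Schwarz integral of a function which is Hölder continuous of order $1/2$ on the circle is Hölder continuous of that order on the closed disc; see [18]. This applies to $g$.

Take independent standard normal vectors $Z_0,\ldots,Z_L$ in $\mathbb R^2$, and put

$$\zeta(t)=\beta g(t)+c_1L^{-3}\sum_{l=0}^L2^{-l/2}h(t^{2^l})Z_l.\tag{9}$$

Each function $2^{-l/2}h(t^{2^l})$ has Hölder constant of order $1/2$ at most $CL^2$. With probability at least $2/3$ we have $\sum_l|Z_l|\le9L$. Choose the absolute constant $c_1$ so that, on this event, the second term of (9) has Hölder constant at most $1/2$. Then (i) holds for $\zeta$. The second term is real at $t=\pm1$, so on the upper semicircle each coordinate of its imaginary part is at most $\operatorname{Im}g$ in absolute value. The maximum principle on the upper half disc now gives (ii).

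Let $\Theta$ be the set of $\theta\in[1,2]$ such that $2^l\theta$ is at distance at least $\alpha$ from $\pi\mathbb Z$ for all $0\le l\le L$. Each $l$ excludes a set of measure at most $3\alpha$, so $|\Theta|\ge1/2$. For $\theta\in\Theta$ we have $\zeta(e^{i\theta})=Y(\theta)+i\beta$, with $Y(\theta)\in\mathbb R^2$.

For $\theta,\theta'\in\Theta$, the vector $Y(\theta)-Y(\theta')$ is normal with a covariance matrix of the form $\sigma^2I$. Put $\Delta=|\theta-\theta'|$. We claim that

$$\sigma^2\ge cL^{-11}\Delta\qquad\text{if }\Delta\ge2^{-L}.$$

If $\Delta\ge\alpha$, this follows from (8) and the term $l=0$. Otherwise choose $0\le l\le L$ with $\alpha/2<2^l\Delta\le\alpha$. The whole segment from $2^l\theta$ to $2^l\theta'$ stays at distance at least $\alpha$ from $\pi\mathbb Z$. So the two cosines differ by at least $c\alpha^2$, and (8) gives $\sigma^2\ge cL^{-6}2^{-l}\alpha^6\ge cL^{-11}\Delta$.

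Put $r=2^{-L/2}$, and let $Q$ be the measure of the set of pairs in $\Theta^2$ with $|Y(\theta)-Y(\theta')|\le2r$. A pair belongs to this set with probability at most $2r^2/\sigma^2$. Hence

$$\mathbb EQ\le2r^2+CL^{11}r^2\int_{2^{-L}}^1\frac{d\Delta}{\Delta}\le CL^{12}r^2.$$

By Markov's inequality we can fix a realization for which (i) and (ii) hold and $Q\le CL^{12}r^2$.

Let $D(\xi)$ be the measure of $\{\theta\in\Theta:|Y(\theta)-\xi|\le r\}$. Then $\int D\ge\pi r^2/2$ and $\int D^2\le\pi r^2Q$. By the Cauchy–Schwarz inequality, the set $S=\{D>0\}$ has area at least $cL^{-12}$. It lies in a disc of radius $C$ about the origin.

Translate $S$ by a vector uniformly distributed in the disc of radius $C+2$. The translate covers any given point of $[-1,1]^2$ with probability at least $cL^{-12}$. This square has an $r$-net of at most $C2^L$ points, so some $CL^{13}$ translates cover the net. The corresponding real translates of $\zeta$ satisfy (i)–(iii). ∎

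The next lemma imitates a whole square of complex frequencies by using few real ones.

**Lemma 4:** Let $1\le R\le D\le2^L$ and $\beta\in[1,3]^2$. Let $\nu$ be a probability measure on a finite subset of $\{z\in\mathbb R^2:|z|\le2D\}$ such that

$$\int e^{-u\cdot z}\,d\nu\le e^{R|u|^2}\qquad\text{whenever }\beta+u\ge0.\tag{10}$$

Then there is a complex linear space $U$ of functions with the following properties.

(a) Each member of $U$ is a pointwise limit of linear combinations of at most $C_2L^{18}\sqrt{RD}$ exponentials $e^{i\omega\cdot z}$, with $\omega\in\mathbb R^2$ and $|\omega|\le C$. Here $C_2\ge1$ is absolute.

(b) For each $\xi\in[-1,1]^2$, the distance in $L^1(\nu)$ from $e^{i\xi\cdot z}$ to $e^{\beta\cdot z}U$ is at most $2^{-3L}$.

**Proof:** Take the maps of Lemma 3, and let $n=\lceil C_3L^3\sqrt{RD}\rceil$, with $C_3$ chosen below. Let $U$ be spanned by the functions

$$P(z)\,\frac{\partial^r}{\partial t^r}e^{i\zeta_j(t)\cdot z}\Big|_{t=0},\qquad j\le J,\quad0\le r<n,$$

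where $P$ is a polynomial of degree less than $4L$.

Replace the derivatives by difference quotients with a real step $\epsilon$. In $P$, replace each coordinate $z_l$ by $(e^{i\epsilon z_l}-1)/(i\epsilon)$. Only the real frequencies $\zeta_j(r\epsilon)+\epsilon(r_1,r_2)$, with $0\le r<n$ and $0\le r_1,r_2<4L$, then occur. There are at most $16JnL^2$ of them. Letting $\epsilon\to0$ proves (a).

For (b), fix $\xi$, and take $\zeta=\zeta_j$ and $t_0=e^{i\theta}$ from Lemma 3(iii). All norms below are in $L^1(\nu)$.

*Step 1: A bounded holomorphic family.* Use the variable $s=\cos\theta-(t+t^{-1})/2$. It maps the upper half disc onto the upper half plane, $t_0$ to $0$, and $0$ to $\infty$. The inverse map is holomorphic for $|s|>2$, including at $\infty$, and $|t|\le2/|s|$ there. In the closed upper half disc,

$$|s|=\frac{|t-t_0|\,|t-\bar t_0|}{2|t|}\ge\frac{|t-t_0|}{3}.$$

Put $v(s)=\zeta(t)-\xi-i\beta$ and $\Phi(s)=e^{iv(s)\cdot z}$, regarded as an element of $L^1(\nu)$. By Lemma 3 and (10), for $\operatorname{Im}s\ge0$,

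$$|v(s)|^2\le8\cdot2^{-L}+C_4\min(1,|s|),\qquad\|\Phi(s)\|\le e^{8+C_4R\min(1,|s|)}.\tag{11}$$

Here Lemma 3(ii) permits the choice $u=\operatorname{Im}v(s)$ in (10).

Let $\varphi(s)=\{s/(s+i)\}^{1-1/L}$, with the principal branch. In the upper half plane, $s/(s+i)$ has nonnegative real part, and its modulus lies between $\min(1,|s|)/2$ and $1$. Hence $\operatorname{Re}\varphi(s)\ge\min(1,|s|)/(2L)$. Therefore the function

$$\Psi(s)=(s+i)^{-2}e^{-2C_4RL\varphi(s)}\,\Phi(s)$$

satisfies $\|\Psi(s)\|\le e^8|s+i|^{-2}$ there. By Cauchy's theorem and Fourier inversion,

$$\Psi(s)=\int_0^\infty e^{isy}\psi(y)\,dy\quad(\operatorname{Im}s>0),\qquad\|\psi(y)\|\le C.\tag{12}$$

*Step 2: Expansion at infinity.* For $|s|\ge3$, write $\Psi(s)=\sum_{r\ge0}\Psi_rs^{-r-1}$. For $r<n$, the coefficient $\Psi_r$ is a linear combination of the derivatives of $\Phi$ with respect to $t$ at $t=0$, of orders less than $n$. By the uniqueness of Laplace transforms,

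$$\psi(y)=\sum_{r\ge0}(-i)^{r+1}\Psi_r\frac{y^r}{r!}.\tag{13}$$

Let $T=3\sqrt{D/R}$. Since $\zeta$ is bounded and $\zeta(0)$ is real, we have $|\operatorname{Im}\zeta|\le C/T$ on the circle $|s|=T$. Using (10) with $u=-\beta$, we get $\|\Phi(s)\|\le e^{CD/T+18R}$ on this circle. Also $|\varphi|\le2$ there. Cauchy's estimate gives

$$\|\Psi_r\|\le T^{r+1}e^{CL\sqrt{RD}}.$$

Put $\eta=1/(RL)$ and $y_0=6RL^3$. At $s=i\eta$, truncate the integral (12) at $y_0$ and keep only the terms $r<n$ of (13). Call the result $\Psi_*$. Since $\sum_{r>n}x^r/r!\le e^{ex-n}$ for $x\ge0$,

$$\|\Psi(i\eta)-\Psi_*\|\le C\eta^{-1}e^{-\eta y_0}+\exp\{CL\sqrt{RD}+eTy_0-n\}.$$

We have $Ty_0=18L^3\sqrt{RD}$, so a large absolute $C_3$ makes the last term at most $e^{-6L^2}$.

As $\eta\ge2^{-2L}$, we have $0\le\varphi(i\eta)\le4\eta$. Thus $\Phi(i\eta)=c_*\Psi(i\eta)$ for a scalar $c_*$ with $|c_*|\le C$. It follows that

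$$\|\Phi(i\eta)-c_*\Psi_*\|\le e^{-5L^2}.\tag{14}$$

*Step 3: Correction of the frequency.* Put $v_*=v(i\eta)$. By (11), $3|v_*|\le1$ and $R|v_*|^2\le C$. Let

$$P(z)=\sum_{0\le r<4L}\frac{(-iv_*\cdot z)^r}{r!}.$$

Then $|1-P\,\Phi(i\eta)|\le2^{-4L}e^{3|v_*||z|}$. Applying (10) to the four vectors $u=3|v_*|(\pm1,\pm1)$ gives

$$\|1-P\,\Phi(i\eta)\|\le C2^{-4L}.$$

On the support of $\nu$ we have $|z|\le2^{L+1}$, and so $|P|\le e^{4L^2}$. Together with (14), this yields $\|1-c_*P\Psi_*\|\le2^{-3L}$.

Finally, $e^{i\xi\cdot z}\Phi=e^{\beta\cdot z}e^{i\zeta\cdot z}$. Hence $e^{i\xi\cdot z}c_*P\Psi_*$ belongs to $e^{\beta\cdot z}U$, which proves (b). ∎

**Proof of Theorem 2:** For bounded $p$, take $E=G$ and enlarge $C$. So let $p$ be large, and put

$$L=\lceil2\log_2p\rceil,\qquad p_1=\frac{p}{C_2L^{18}}\ge5.$$

Write $x=(x_1,x_2)=(m/M,n/N)$.

*Step 1: Choice of the scale.* We find $R,\Omega\ge1$ such that

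$$\sum_Gwe^{-2\Omega(x_1+x_2)}\ge e^{-R}\sum_Gw,\qquad R(R+\Omega)\le p_1^2,\qquad\frac1\Omega\le\frac{CL\ell}{p_1^2}.\tag{15}$$

Let $R_0=\log(1/\gamma)+2L$, which is infinite if $\gamma=0$. If $R_0>p_1/2$, take $\Omega=p_1/5$ and $R=4\Omega$. The first inequality then holds for every $w$.

If $R_0\le p_1/2$, take $R=R_0$ and $\Omega=p_1^2/(2R)$. Then $\Omega\le\min(M,N,2^L)$, and the pixels with $x_1,x_2\le1/\Omega$ contribute at least

$$\frac{\gamma e^{-4}MN}{4\Omega^2}\ge e^{-R}MN.$$

This gives the first inequality again.

In both cases the second inequality is immediate. The third follows from $1/\Omega\le10\min(R_0,p_1)/p_1^2$ and $\min(R_0,p_1)\le2L\ell$.

*Step 2: Tilting the weight.* Define $\Lambda(\beta)=\log\sum_Gwe^{-\Omega\beta\cdot x}$ and $\beta_0=(2,2)$. Let $\beta$ maximize $\Lambda(\beta)-R|\beta-\beta_0|^2$ over $[0,\infty)^2$. A maximizer exists because $\Lambda\le\Lambda(0)$ there. By (15),

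$$R|\beta-\beta_0|^2\le\Lambda(0)-\Lambda(\beta_0)\le R,$$

so $\beta\in[1,3]^2$.

Let $\nu$ be the probability measure proportional to $we^{-\Omega\beta\cdot x}$, expressed in the coordinate

$$z=\Omega x+2R(\beta-\beta_0).$$

If $\beta+u\ge0$, the maximality of $\beta$ gives

$$\log\int e^{-u\cdot z}d\nu=\Lambda(\beta+u)-\Lambda(\beta)-2Ru\cdot(\beta-\beta_0)\le R|u|^2.$$

Thus Lemma 4 applies with $D=R+\Omega\le2^L$. By (15), the number of exponentials in Lemma 4(a) is at most $p$.

*Step 3: A peak on a block.* The Fejér kernel

$$F(z)=\prod_{l=1}^2\frac{1-\cos z_l}{\pi z_l^2}=\frac1{4\pi^2}\int_{[-1,1]^2}(1-|\xi_1|)(1-|\xi_2|)e^{i\xi\cdot z}d\xi$$

is a probability density with mass at least $3/4$ in $[-11,11]^2$. For $b\in\mathbb R^2$, put $E_b=b+[-11,11]^2$ and

$$\Delta(b)=\int_{E_b}F(z-b)\,d\nu-\int_{E_b^c}F(z-b)\,d\nu.$$

By Fubini's theorem, $\int\Delta(b)\,db\ge1/2$. Moreover, $\Delta\le0$ outside a square of side $\Omega+22$. Hence some $b$ satisfies

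$$\Delta(b)\ge\frac1{2(\Omega+22)^2}>2^{-3L}.$$

The function $F(z-b)$ is an integral of the functions $e^{i\xi\cdot z}$ against a complex measure on $[-1,1]^2$ of total variation at most one. By Lemma 4(b), it lies within $2^{-3L}$ in $L^1(\nu)$ of $e^{\beta\cdot z}g$ for some $g\in U$.

Let $E$ be the set of pixels with $z\in E_b$. The measure $e^{\beta\cdot z}d\nu$ is proportional to $w$. Therefore

$$\|g\|_{w,E}>\|g\|_{w,E^c}.\tag{16}$$

This inequality is strict and $G$ is finite. By Lemma 4(a), we may therefore take $g$ to be a linear combination of at most $p$ exponentials $e^{i\omega\cdot z}$ with real $\omega$, $|\omega|\le C$.

*Step 4: Return to the real model.* In terms of $(m,n)$, the frequencies of $g$ are $(\Omega\omega_1/M,\Omega\omega_2/N)$. They lie in $(-\pi/2,\pi/2)^2$, because $\Omega\le p^2/L^{36}$ and $M,N\ge p^2$. Hence, for every real $\phi$,

$$f_\phi(m,n)=\operatorname{Re}\{e^{i\phi}e^{i\pi(m+n)/2}g\}$$

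belongs to $\mathcal F_p$. The average of $|f_\phi|$ over $\phi\in[0,2\pi]$ is $2|g|/\pi$. So some $f_\phi$ satisfies (16) in place of $g$.

The set $E$ is a rectangle of at most $(23M/\Omega)\times(23N/\Omega)$ pixels, and $23/\Omega\le CL^{37}\ell/p^2$ by (15). By Lemma 1(a), it breaks the WLADEs. ∎
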